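# Greedy matching with random arrivals is sublinear on the line, in Euclidean spaces and in doubling metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For online metric matching with $n$ requests in random order, the greedy algorithm is $n$-competitive, and this is nearly tight in general metric spaces. We show that it is not tight in the usual geometric settings. On the real line the competitive ratio is at most $6n^{0.562}$. In Euclidean space it is $O(n^{1-c})$ for a very small constant $c>0$ that does not depend on the dimension. The same holds in doubling metrics, with constants that depend on the doubling constant. Finally, over all instances on the line whose optimum is at least their diameter, the worst-case expected cost of all but the last $u$-fraction of the requests, for $u\le 1/5$, is $\Theta(u^{-\alpha})$ times the optimum, where $\alpha\approx0.2938$.

*Keywords:* Random arrival; Matching; Greedy algorithm; Random serial dictatorship

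## 1. Introduction

An instance of online metric matching consists of $n$ servers and $n$ requests in a metric space $(X,d)$, several of which may share a location. The requests appear one at a time, and each must be assigned at once to a free server, at a cost equal to their distance. In the random order model an adversary chooses the locations, and the arrival order is a uniformly random permutation. The competitive ratio is the worst-case ratio between the expected total cost and the cost $\mathsf{OPT}$ of a cheapest perfect matching.

The greedy algorithm gives every request a nearest free server. We assume that each request breaks ties by a fixed ranking of the servers. Greedy describes what happens when drivers choose their own parking spots, and in random order it coincides with the mechanism known as random serial dictatorship. Its competitive ratio thus measures how much is lost by letting the participants choose for themselves.

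Gairing and Klimm [6] proved that this ratio is at most $n$ in every metric space and at least $n^{0.292}$ on the line. Caragiannis et al. [3] obtained such bounds in the language of mechanism design. Charikar et al. [4] recently constructed metrics with ratio $\Omega(n/\sqrt{\log n})$, refuting a conjecture of Ramakrishnan that the ratio is $O(n^{1-c})$ for some $c>0$. This leaves open the spaces that motivate the problem. To our knowledge, no sublinear bound was known even on the line.

### 1.1. Our results

We prove the conjectured bound for the line, for all Euclidean spaces and for all doubling metrics.

On the line, greedy is $6n^\beta$-competitive, where $\beta=(\sqrt{17}-3)/2<0.562$ (Theorem 1). The proof uses a potential that is a sum over the gaps between consecutive free servers.

Beyond the line, we show that the ratio is $O(n^{1-c})$ whenever a segment can be prolonged to twice its length in only boundedly many substantially different ways (Theorem 2). This covers Euclidean spaces with constants independent of the dimension, all uniformly convex normed spaces such as $\ell_p$ for $1<p<\infty$, and all doubling metrics. Some geometric assumption is necessary. The instances of [4], like all finite metrics, embed isometrically into $\ell_\infty$, so no such bound holds for the maximum norm uniformly in the dimension.

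We also determine the exact rate at which cost accumulates on the line when $\mathsf{OPT}$ is at least the diameter $\Delta$ of the instance. This condition holds once an instance with $\mathsf{OPT}>0$ is replicated sufficiently often. Let $\alpha\approx0.2938$ solve $(1+\alpha)^{1+\alpha}=2\alpha^\alpha$. On every instance on the line, all but the last $u$-fraction of the requests cost $O(u^{-\alpha}(\mathsf{OPT}+\Delta))$ in expectation, and this is tight for $u\le1/5$ (Theorem 3). The number $\alpha$ is the value of the exponent $\ln(2-2/m)/\ln m$ from the lower bound in [6] when it is maximized over real instead of integer $m$. In this sense the construction of [6] has the worst possible shape for large markets.

We do not determine the exact exponent for arbitrary instances on the line, which now lies between $0.292$ and $0.562$. The constant $c$ in Theorem 2 is very small and has not been optimized.

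### 1.2. Related work

For adversarial arrival orders, greedy has ratio $2^n-1$ already on the line, while the best deterministic ratio in general metrics is $2n-1$ [8,9]. For random orders, Raghvendra [10] gave an optimal $O(\log n)$-competitive algorithm. It may send a request to a distant server although a close one is free.

Anari et al. [1] studied matching when only the rankings of the requests are known, and Charikar et al. [4] gave mechanisms with sublinear distortion in that model. These mechanisms are offline and differ from greedy. In general metrics, all but the last $u$-fraction of the requests cost greedy $O(\mathsf{OPT}/u)$ [1,6]. Large markets for random serial dictatorship were studied by Che and Kojima [5]. Much stronger guarantees for greedy are known when the requests are drawn independently and uniformly from a Euclidean domain [2,11]. Here all locations are adversarial.

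We use three ideas from earlier work. The bookkeeping of partners in Section 3 is a dynamic form of the path argument in [3,6]. Comparing two greedy runs whose free servers differ slightly is the hybrid technique of Gupta and Lewi [7], also used in [2]. The instance in Section 4 is a replicated version of the one in [3,6].

## 2. Upper bound on the line

Let $\beta=(\sqrt{17}-3)/2$ and $\kappa=1+\beta/2$. Since $\beta^2+3\beta=2$, we have
$$(1+\beta)\kappa=2,\qquad \beta(\kappa+1)=\kappa,\qquad \beta(\kappa+\tfrac12)=1. \tag{1}$$
We also use the following telescoping identity, valid for $\gamma>0$ and $0\le m<n$:
$$1+\sum_{j=m+1}^n\frac\gamma j\prod_{i=j+1}^n\Big(1+\frac\gamma i\Big)=\prod_{i=m+1}^n\Big(1+\frac\gamma i\Big)\le\Big(\frac{en}{m+1}\Big)^\gamma. \tag{2}$$

**Theorem 1.** *In the random order model on the line, the expected cost of the greedy algorithm is at most $6n^\beta\,\mathsf{OPT}$.*

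### 2.1. An auxiliary run

At every moment we number the waiting requests $r_1\le r_2\le\dots$ and the free servers $s_1\le s_2\le\dots$ from left to right. Initially $\mathsf{OPT}=\sum_i|r_i-s_i|$. When $j$ requests are waiting, the next one is uniformly distributed among them, so its expected cost is at most $\frac1j\sum_i|r_i-s_i|$. By symmetry it suffices to control $\sum_i(r_i-s_i)^+$.

Fix $\eta>0$. Choose auxiliary servers $x_1<\dots<x_n$, none at the location of a request, with
$$\min\{r_i,s_i\}-\eta<x_i<\min\{r_i,s_i\}.$$
The *auxiliary run* is greedy on these servers, with the same arrival order and with ties broken to the right. Its free servers are also renumbered after each step.

The inequalities $x_i\le s_i$ hold at all times. Indeed, let a request $r$ take $x_i$ in the auxiliary run and $s_k$ in the real run, where $k$ is the smallest index at that location. If $k>1$, then $r\ge(s_{k-1}+s_k)/2\ge(x_{k-1}+x_k)/2$. Hence $i\ge k$, and deleting $x_i$ and $s_k$ preserves the inequalities.

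From now on, servers are those of the auxiliary run. The *height* $h(y)$ is the number of free servers to the left of $y$ minus the number of waiting requests to the left of $y$. Initially $h\ge0$. If $r$ takes a server $x>r$, then $h$ increases by one on $(r,x)$. If $r$ takes a server $x<r$, then $h$ decreases by one on $(x,r)$. In the latter case $h\ge1$ on $(x,r)$ beforehand, because this interval contains no free server and $h$ drops at $r$. Thus $h\ge0$ always, and the *area*
$$A=\int h=\sum_i(r_i-x_i)$$
is at least $\sum_i(r_i-s_i)^+$. Initially it exceeds this sum by at most $n\eta$.

Add two dummy servers, so far to the left and to the right that they are never chosen. They are not counted in $h$. A *gap* is an open interval between consecutive free servers, and $h$ is non-increasing on every gap. Requests at or to the right of the midpoint of their gap are *right-movers*, and the others are *left-movers*. For a gap $G$ define:

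- its length $\ell(G)$, its area $A(G)=\int_Gh$, and the length $\lambda(G)$ of the part on which $h\ge1$;
- the height $v(G)$ just left of its midpoint and the height $b(G)$ at its right end;
- the total distance $R(G)$ of its right-movers from its right end, and the total distance $L(G)$ of its left-movers from its left end.

The gap has $v(G)-b(G)$ right-movers. Writing $G^-$ and $G^+$ for its left and right halves,
$$R(G)=\int_{G^+}(v(G)-h),\qquad L(G)=\int_{G^-}(h-v(G)).$$
Call $G$ *high* if $v(G)\ge1$ and *low* otherwise. The two outermost gaps are low.

Consider a free server $x$ that is not a dummy, with gap $G$ on its left and gap $H$ on its right. The height at the left end of $H$ is $b(G)+1$. The requests that would take $x$ are the right-movers of $G$ and the left-movers of $H$. If such a request $r$ arrives, then $G$ and $H$ merge into a gap $G_r$, equipped with the new heights, and all other gaps are unchanged.

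**Lemma 1.** *Let $f_a$, for integers $a\ge a_0\ge1$, be non-decreasing functions on the non-negative integers with $f_a(h)\le h$ for all $h$ and $f_a(h)=a$ for $h\ge a$. Suppose that $a+f_a(h)$ is non-decreasing in $a$, and that $f_a(h+1)-f_a(h)$ is non-increasing in $a$ for $a>h$. Put $\Psi(G)=\sup_a\int_Gf_a(h)$ and $v=v(G)$.*

*If $r$ is a left-mover of $H$, then $\Psi(G_r)\le\Psi(G)+\Psi(H)$. If $r$ is a right-mover of $G$ and $v\ge a_0$, then*
$$\Psi(G_r)\le\Psi(G)+\Psi(H)+e_r,\qquad\text{where } e_r=\int_r^x\big(f_v(h+1)-f_v(h)\big).$$
*Moreover, for $v\ge a_0$,*
$$\sum_r e_r=\int_{G^+}(v-h)\big(f_v(h+1)-f_v(h)\big),\qquad \Psi(G)\ge\int_{G^+}\big(v+f_v(h)\big), \tag{3}$$
*where the sum is over the right-movers of $G$.*

**Proof.** A left-mover only lowers heights, which gives the first claim.

Let $h'$ be the height after the arrival of a right-mover $r$. It equals $h$ except on $(r,x)$, where $h'=h+1\le v$. For $a\ge v$, the assumption on increments gives $\int_Gf_a(h')\le\int_Gf_a(h)+e_r\le\Psi(G)+e_r$. For $a<v$, we use that $h'\ge v$ on $G^-$ and that the two halves have equal length:
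$$\int_Gf_a(h')=\int_{G^+}\big(a+f_a(h')\big)\le\int_{G^+}\big(v+f_v(h')\big)=\int_Gf_v(h')\le\Psi(G)+e_r.$$
Adding $\int_Hf_a(h)\le\Psi(H)$ proves the second claim.

Finally, a point of $G^+$ at height $h$ has $v-h$ right-movers on its left. This gives the identity in (3). The inequality follows by choosing $a=v$. □

### 2.2. The potential

For $a\ge2$ let
$$f_a(h)=\frac{m(m-1)}{a-1},\qquad\text{where } m=\min\{h,a\}.$$
These functions satisfy the assumptions of Lemma 1. The increment at $h<a$ is $2h/(a-1)$. For $h\le a$ we have $f_a(h)-f_{a+1}(h)=h(h-1)/(a(a-1))\le1$, and for $h>a$ we have $f_a(h)<f_{a+1}(h)$.

Let $Q(G)=\sup_{a\ge2}\int_Gf_a(h)$, and define
$$P(G)=\min\Big\{\frac{\ell(G)}2,\ 2\lambda(G)-\frac{\ell(G)}2\Big\},$$
$$M(G)=\max\{P(G),Q(G)\},\qquad F(G)=\kappa A(G)+M(G).$$
The potential $F$ is the sum of $F(G)$ over all gaps.

The area alone can grow as fast as the bound in [6] allows, and $M$ pays for part of this growth in advance. The term $P$ accounts for a single request that is about to move right, and $Q$ accounts for several.

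The following facts are immediate from the definitions.

- $P(G)\le\lambda(G)$. The minimum defining $P(G)$ is attained by the first term for high gaps and by the second for low gaps.
- $0\le M(G)\le A(G)$, and hence $\kappa A\le F\le(\kappa+1)A$.
- $Q(G)\le2(A(G)-\lambda(G))$, because $f_a(h)\le2(h-1)^+$.
- $Q(G)\ge v(G)\ell(G)/2$ if $v(G)\ge2$.

**Lemma 2.** *If $j\ge1$ requests are waiting, the expected potential after the next arrival is at most $(1+\beta/j)F$.*

**Proof.** We show that the changes of $F$, summed over all possible arrivals, are at most $\beta F$. Fix $x$, $G$ and $H$ as above, and abbreviate $\ell=\ell(G)$, $v=v(G)$ and $b=b(G)$. The arrivals that take $x$ contribute $\kappa R(G)-\kappa L(H)+J$, where
$$J=\sum_{r\text{ takes }x}\big(M(G_r)-M(G)-M(H)\big).$$
Give every gap $I$ the budget $B(I)=\beta F(I)+\kappa L(I)$. We claim that
$$\kappa R(G)+J\le B(G)\,\mathbf 1[G\text{ high}]+B(H)\,\mathbf 1[H\text{ low}]. \tag{4}$$
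When we sum over $x$, each budget is used at most once. So (4) implies the lemma.

Define $e_r$ as in Lemma 1 if $r$ is a right-mover of $G$ and $v\ge2$, and put $e_r=0$ otherwise. Every $r$ that takes $x$ satisfies
$$Q(G_r)\le Q(G)+Q(H)+e_r. \tag{5}$$
The only case not covered by Lemma 1 is a right-mover with $v=1$. Such a request raises heights from $0$ to $1$, and $f_a(0)=f_a(1)=0$.

Next, every high gap $G$ satisfies
$$\kappa R(G)+\sum_re_r\le\beta F(G). \tag{6}$$
For $v=1$ this follows from $R(G)\le\ell/2$, $F(G)\ge(\kappa+1)\ell/2$ and (1). For $v\ge2$, by (3), the left side of (6) equals
$$\int_{G^+}(v-h)\Big(\kappa+\frac{2h}{v-1}\Big)\le\int_{G^+}\big(\kappa v+(2-\kappa)h\big).$$
The right side of (6) is at least $\beta\int_{G^+}(\kappa(v+h)+v)$, which is the same quantity by (1).

We now prove (4).

*Case 1: $G$ is low.* Then $b=0$ and $G$ has no right-movers. The gap $H$ starts at height one, so it has at most one left-mover $r$. If $r$ arrives, the height on $H$ becomes zero. Thus $Q(G_r)\le Q(G)$ and $P(G_r)\le2\lambda(G)-\ell/2=P(G)$. Hence $J\le0$.

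*Case 2: $G$ and $H$ are high.* Then $P(G_r)\le(\ell+\ell(H))/2=P(G)+P(H)$. With (5) we get $J\le\sum_re_r$, and (6) gives (4).

*Case 3: $G$ is high and $H$ is low.* The gap $H$ contains $b+1$ requests, all of them left-movers. Let $p_1\ge p_2\ge\dots$ be their distances from $x$, with $p_2=0$ if $b=0$. Then $\lambda(H)=p_1$ and $L(H)=A(H)\ge p_1+p_2$. By (1),
$$B(H)\ge(1+\beta)\kappa A(H)\ge2(p_1+p_2). \tag{7}$$
Altogether $v+1$ requests would take $x$. Put $p_r=p_2$ if $r$ is the request corresponding to $p_1$, and $p_r=p_1$ for the other $v$ requests. Then
$$P(G_r)\le\lambda(G_r)\le\ell+p_r. \tag{8}$$

(a) Suppose $v\ge3$. Then
$$P(G_r)\le2(\ell+p_1)-\frac{\ell+\ell(H)}2=\frac{3\ell}2+P(H)\le Q(G)+P(H),$$
and we conclude as in Case 2.

(b) Suppose $v=2$. Then $M(G)\ge\ell$, so (5) and (8) give $J\le\sum_re_r+2p_1+p_2$. Now apply (6) and (7).

(c) Suppose $v=b=1$. Then $R(G)=0$ and $M(G)\ge\ell/2$, so (5) and (8) give $J\le\ell+p_1+p_2$. Since $A(G)\ge\ell$, we have $B(G)\ge\beta(\kappa+\frac12)\ell=\ell$. Together with (7), this proves (4).

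(d) Suppose $v=1$ and $b=0$, and write $\lambda=\lambda(G)\ge\ell/2$. Here $R(G)=\ell-\lambda$ and $L(G)=A(G)-\lambda\ge Q(G)/2$. By (1),
$$B(G)\ge\beta\kappa\lambda+\frac{\beta\ell}2+(1+\beta)\kappa L(G)\ge\kappa R(G)+(2\lambda-\ell)+Q(G). \tag{9}$$
Two requests would take $x$, namely $r\in G$ and $r'\in H$. As $Q(H)=0$, both $Q(G_r)$ and $Q(G_{r'})$ are at most $Q(G)$. With $\ell^*=\ell+\ell(H)$ we have
$$P(G_r)\le\frac{\ell^*}2,\qquad P(G_{r'})\le2\lambda-\frac{\ell^*}2,$$
and by (8) each of these two values is at most $\ell+p_1$. Therefore
$$M(G_r)+M(G_{r'})\le\max\{2\lambda,\ \ell+p_1+Q(G),\ 2Q(G)\}.$$
Since $2M(G)\ge\max\{\ell,2Q(G)\}$, it follows that $J\le(2\lambda-\ell)+Q(G)+p_1$. Now (7) and (9) give (4). □

**Proof of Theorem 1.** Let $A_j$ be the area when $j$ requests are waiting. Lemma 2 and $(\kappa+1)/\kappa=1/\beta$ give
$$\mathbf E[A_j]\le\frac1\beta\prod_{i=j+1}^n\Big(1+\frac\beta i\Big)A_n.$$
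Apply this also to the reflected instance, add the two bounds, and let $\eta\to0$. When $j$ requests are waiting in the real run, we obtain
$$\mathbf E\Big[\sum_i|r_i-s_i|\Big]\le\frac1\beta\prod_{i=j+1}^n\Big(1+\frac\beta i\Big)\mathsf{OPT}.$$
Dividing by $j$, summing over $j$ and using (2), the expected cost is at most $\beta^{-2}(en)^\beta\,\mathsf{OPT}\le6n^\beta\,\mathsf{OPT}$. □

## 3. Upper bound in Euclidean spaces and doubling metrics

Let $0<\varepsilon\le1$ and let $K\ge1$ be an integer. We call a metric space *$(\varepsilon,K)$-narrow* if, for any two points $x,y$ at distance $l>0$, the set
$$N(x,y)=\{z:\ d(x,z)\le(1+\varepsilon)l,\ \ d(y,z)\ge(2-\varepsilon)l\}$$
can be partitioned into at most $K$ sets of diameter at most $l$.

**Theorem 2.** *There are constants $c,C>0$, depending only on $\varepsilon$ and $K$, such that the greedy algorithm is $Cn^{1-c}$-competitive in the random order model in every $(\varepsilon,K)$-narrow space.*

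**Corollary.** *The ratio is $O(n^{1-c})$ for some $c>0$ in each of the following classes:*

1. *Euclidean spaces of any dimension, with absolute constants;*
2. *uniformly convex normed spaces, with constants depending only on the modulus of convexity;*
3. *doubling metrics, with constants depending only on the doubling constant.*

**Proof.** If every ball can be covered by $\nu$ balls of half the radius, then $N(x,y)$ is covered by $\nu^2$ balls of radius $l/2$. The space is therefore $(1,\nu^2)$-narrow.

In a uniformly convex space, choose $\varepsilon\le1/4$ such that any $u,w$ in the unit ball with $\|u+w\|\ge2-2\varepsilon$ satisfy $\|u-w\|\le1/4$. Normalize to $x=0$ and $y=-w$ with $\|w\|=1$. For $z\in N(x,y)$, the vector $u=z/(1+\varepsilon)$ lies in the unit ball and satisfies $\|u+w\|\ge2-2\varepsilon$. Hence $\|z-w\|\le1/4+\varepsilon\le1/2$, and the space is $(\varepsilon,1)$-narrow. By the parallelogram law, one value of $\varepsilon$ works for all Euclidean spaces. □

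The linear bound is tight only if nearly every arrival doubles a distance. We show that in a narrow space a constant fraction of this growth is lost in every time interval of a suitable fixed length.

### 3.1. Partners and losses

Give the requests independent arrival times $\tau_r$, exponentially distributed with mean one. We maintain a perfect matching $\mu$ between waiting requests and free servers, starting from an optimal one. For a waiting request $r$, call $\mu(r)$ its *partner* and put $l(r)=d(r,\mu(r))$. Let $s(r)$ be the server it would currently choose, and let $g(r)=d(r,s(r))\le l(r)$.

If $r$ arrives and $s(r)=\mu(r)$, the pair is removed. Otherwise $s(r)$ is the partner of another request $r'$, the *heir* of $r$, and the new partner of $r'$ is $\mu(r)$. Define the *loss* of $r$ by
$$\delta(r)=\begin{cases}2l(r)&\text{if }s(r)=\mu(r),\\ 2l(r)+l(r')-d(r',\mu(r))&\text{otherwise.}\end{cases}$$
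The triangle inequality gives
$$\delta(r)\ge2l(r)-d(s(r),\mu(r))\ge l(r)-g(r)\ge0. \tag{10}$$
The arrival of $r$ changes $l(r')$ by $2l(r)-\delta(r)$ if there is an heir. In all cases it changes $W=\sum_rl(r)$ by $l(r)-\delta(r)$.

Let $W_t$ and $D_t$ be the values of $W$ and of $\sum_r\delta(r)$ at time $t$. Then
$$\frac{d}{dt}\mathbf E[W_t]=\mathbf E[W_t]-\mathbf E[D_t]. \tag{11}$$

Put $T=\varepsilon/20$. Let $\Lambda$ be the sum of the losses, evaluated at arrival, of the requests that arrive in $[0,T]$. Then $\mathbf E[\Lambda]=\int_0^T\mathbf E[D_t]\,dt$. The main step is the following lemma.

**Lemma 3.** *There is $c_0=c_0(\varepsilon,K)>0$ such that $\mathbf E[\Lambda]\ge c_0W_0$ for every initial set of requests and servers and every initial perfect matching $\mu$.*

Write $l_0(r)$ for the initial value of $l(r)$. The following notions concern only requests with $l_0(r)>0$. The *$r$-free run* is obtained by setting $\tau_r=\infty$. We call $r$ *stable* if, in this run, its partner stays within distance $\varepsilon l_0(r)/4$ of its initial partner throughout $[0,T]$.

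For $0<t<t'\le T$, consider the run obtained by setting $\tau_r=t$. We disregard values of $t$ and $t'$ that equal the arrival time of another request. The pair $(t,t')$ is *wasteful for $r$* if one of the following holds in this run.

- **(W1)** At its arrival, $\delta(r)\ge\varepsilon l_0(r)/4$.
- **(W2)** At its arrival, $l(r)\ge3l_0(r)/4$ and $r$ has an heir $r'$. Moreover, $g(r')\le l'+l_0(r)$ just before time $\min\{t',\tau_{r'}\}$, where $l'$ is the value of $l(r')$ just before time $t$.

In (W2), the heir inherits a distant partner but retains a nearby alternative. Both stability and wastefulness depend only on the arrival times of the other requests. Put
$$\omega(r)=\iint_{0<t<t'\le T}\Pr[(t,t')\text{ is wasteful for }r]\,dt\,dt'.$$

**Lemma 4.** *We have*
$$\sum_rl_0(r)\Pr[r\text{ is stable}]\ge\frac{W_0}2\qquad\text{and}\qquad\sum_rl_0(r)\,\omega(r)\le6\,\mathbf E[\Lambda].$$

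**Proof.** The arrival of a request $r$ moves the partner of its heir by at most $2l(r)$. By (11), the expected total movement of partners in $[0,T]$ is at most $2(e^T-1)W_0$. With probability $e^{-T}$, independently of the other arrival times, a given request $r$ does not arrive in $[0,T]$. The actual run then agrees with the $r$-free run on this interval. Hence
$$e^{-T}\,\frac\varepsilon4\sum_rl_0(r)\Pr[r\text{ is not stable}]\le2(e^T-1)W_0.$$
Since $8e^T(e^T-1)/\varepsilon<1/2$, the first inequality follows.

For the second, fix $t'$. In the actual run, consider the requests $r$ for which $\tau_r<t'$ and $(\tau_r,t')$ is wasteful. Those satisfying (W1) have total initial length at most $4\Lambda/\varepsilon$.

Group those satisfying (W2) by their heir. Let $\mathcal G$ be the group of $r'$, let $r_1$ be its earliest member, and put $\sigma=\min\{t',\tau_{r'}\}$. Let $\mathcal H\supseteq\mathcal G$ consist of all requests with heir $r'$ that arrive in $[\tau_{r_1},\sigma)$. Just before $\sigma$, inequality (10) and condition (W2) for $r_1$ give
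$$\delta(r')\ge l(r')-g(r')\ge\sum_{r\in\mathcal H}\big(2l(r)-\delta(r)\big)-l_0(r_1)\ge\frac12\sum_{r\in\mathcal G}l_0(r)-\sum_{r\in\mathcal H}\delta(r).$$
Here $l(r)$ and $\delta(r)$ in the sums are evaluated at arrival.

The terms $\delta(r')$ sum to at most $D_{t'}+\Lambda$ almost surely, and the sets $\mathcal H$ of different heirs are disjoint. So the requests satisfying (W2) have total initial length at most $2D_{t'}+4\Lambda$. Take expectations and integrate over $t'$. As the density of $\tau_r$ is at least $1/2$ on $[0,T]$, we obtain
$$\frac12\sum_rl_0(r)\,\omega(r)\le\Big(\frac{4T}\varepsilon+2+4T\Big)\mathbf E[\Lambda]\le3\,\mathbf E[\Lambda].\qquad\square$$

### 3.2. Stable requests are often wasteful

**Lemma 5.** *There is $c_1=c_1(\varepsilon,K)>0$ such that $\omega(r)\ge c_1\Pr[r\text{ is stable}]$ for every $r$ with $l_0(r)>0$.*

**Proof.** Write $l_0=l_0(r)$ and let $y$ be the initial partner of $r$. Partition $N(r,y)$ into at most $K$ *cells* of diameter at most $l_0$. Unless stated otherwise, we refer to the $r$-free run.

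The *occupancy* of a cell is the minimum of $2$ and its number of free servers. A cell is *occupied* if its occupancy is positive. In total, occupancies change at most $2K$ times. Divide $[0,T]$ into $2K+1$ intervals of equal length. For one of them, say $I$ with right end $t^*$, the event that $r$ is stable and no occupancy changes during $I$ has probability at least $\Pr[r\text{ is stable}]/(2K+1)$.

Divide $I$ into *slots* $0,\dots,K$ of equal length, and divide each slot into thirds. Each third has length
$$\theta=\frac{T}{3(K+1)(2K+1)}.$$
Let $E_j$ be the event that all of the following hold:

- the partner of $r$ stays within distance $\varepsilon l_0/4$ of $y$ during $[0,t^*]$;
- no occupancy changes between the start of slot $j$ and $t^*$;
- at most $K-j$ cells are occupied at the start of slot $j$.

Then $\Pr[E_0]\ge\Pr[r\text{ is stable}]/(2K+1)$. Let $E_j^*\subseteq E_j$ be the event that, in addition, every pair $(t,t')$ with $t$ in the first third and $t'$ in the second third of slot $j$ is wasteful. We claim that
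$$E_K=E_K^*\qquad\text{and}\qquad\Pr[E_{j+1}]\ge\frac\theta2\Pr[E_j\setminus E_j^*]\quad\text{for }j<K. \tag{12}$$

Suppose that $E_j$ holds and some such pair $(t,t')$ is not wasteful. Let $s=s(r)$ at time $t$. At that time $|l(r)-l_0|\le\varepsilon l_0/4$, so $d(r,s)\le(1+\varepsilon)l_0$. As (W1) fails, (10) gives $d(s,\mu(r))>(2-3\varepsilon/4)l_0$, and hence $d(s,y)>(2-\varepsilon)l_0$. Thus $s$ lies in an occupied cell $Z$, which shows that $j<K$. Also $s\ne\mu(r)$, so $s$ is the partner of another request $r'$.

Let $\mathcal B$ be the closed ball of radius $d(r',s)+l_0$ around $r'$. It contains $Z$. Put $\sigma=\min\{t',\tau_{r'}\}$. As (W2) fails, in the run with $\tau_r=t$ the ball $\mathcal B$ contains no free server just before $\sigma$.

After time $t$, the free servers of the $r$-free run are those of the run with $\tau_r=t$, together with one extra server. This follows by induction: a request either makes the same choice in both runs, or it takes the extra server in the $r$-free run, and then its choice in the other run becomes the extra server.

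Consequently, in the $r$-free run, $\mathcal B$ contains at most one free server just before $\sigma$. Since the occupancy of $Z$ is positive and does not change, it equals one. So $s$ is the only free server in $Z$, it remains free until $t^*$, and from $\sigma$ on it is the only free server in $\mathcal B$. If $r'$ arrived during $[\sigma,t^*]$, it would take $s$. Therefore $\tau_{r'}>t^*$ and $\sigma=t'$, and $s$ remains the partner of $r'$ until $t^*$.

We have found a request $r'\ne r$ that is *removable* in the following sense: $\tau_{r'}>t^*$, and from the start of the last third of slot $j$ until $t^*$, the server $s(r')$ equals $\mu(r')$, stays free, and is the only free server of its cell.

The event that $E_j$ holds and $r'$ is removable has the form $\{\tau_{r'}>t^*\}\cap U_{r'}$, where $U_{r'}$ depends only on the arrival times of requests other than $r$ and $r'$. Now suppose that $U_{r'}$ holds and that $\tau_{r'}$ lies in the last third of slot $j$ instead. Then $r'$ takes its own partner and empties a cell. No other request would have taken this server by time $t^*$, so all other choices and partners up to $t^*$ are unchanged. Hence $E_{j+1}$ holds.

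In this modified run, $r'$ is the only request that changes an occupancy during slot $j$. The modified events for different $r'$ are therefore disjoint. The probability that $\tau_{r'}$ falls into the last third of slot $j$ is at least $\theta/2$, so
$$\Pr[E_{j+1}]\ge\frac\theta2\sum_{r'}\Pr[U_{r'}]\ge\frac\theta2\Pr[E_j\setminus E_j^*].$$
This proves (12).

Iterating (12) gives $\Pr[E_0]\le(2/\theta)^K\sum_j\Pr[E_j^*]$. On the other hand, $\omega(r)\ge\theta^2\sum_j\Pr[E_j^*]$. The lemma follows with $c_1=\theta^2(\theta/2)^K/(2K+1)$. □

Lemmas 4 and 5 prove Lemma 3 with $c_0=c_1/12$.

**Proof of Theorem 2.** By (11) and Lemma 3, $\mathbf E[W_T]\le(e^T-c_0)W_0$ from every initial state. Since $c_0<e^T-1$, there is $c\in(0,\frac12)$ with $e^T-c_0=e^{(1-2c)T}$. The arrival times are memoryless, so we may apply the bound on consecutive intervals of length $T$. Together with (11), this yields
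$$\mathbf E[W_t]\le e^Te^{(1-2c)t}\,\mathsf{OPT}\qquad\text{for all }t\ge0.$$

Let $w_j$ be the expected value of $W$ when $j$ requests are waiting. The expected cost of greedy is at most $\sum_jw_j/j$. The lengths of the periods between arrivals are independent of each other and of the arrival order. The period with $j$ waiting requests is exponential with rate $j$. For $\gamma=1-c$ we therefore have
$$\frac{e^T}c\,\mathsf{OPT}\ge\int_0^\infty e^{-\gamma t}\,\mathbf E[W_t]\,dt=\sum_{j=1}^n\frac{w_j}j\prod_{i=j}^n\frac i{i+\gamma}\ge(en)^{-\gamma}\sum_{j=1}^n\frac{w_j}j,$$
where the last step uses (2). □

## 4. Matching bounds for large markets on the line

Let $\alpha\approx0.2938$ be the unique solution in $(0,1)$ of $(1+\alpha)^{1+\alpha}=2\alpha^\alpha$, and put $q=\alpha/(1+\alpha)\approx0.227$. The defining equation says that
$$q^{-\alpha}=2(1-q). \tag{13}$$

**Theorem 3.** *Consider the greedy algorithm in the random order model on the line, and let $\Delta$ be the diameter of the instance.*

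(a) *For $0<u\le1$, the first $\lfloor(1-u)n\rfloor$ requests have expected cost $O(u^{-\alpha}(\mathsf{OPT}+\Delta))$. All requests together have expected cost $O(n^\alpha(\mathsf{OPT}+\Delta))$. The implied constants are absolute.*

(b) *For every $0<u\le1/5$ there are arbitrarily large instances with $\mathsf{OPT}\ge\Delta$ in which the first $\lfloor(1-u)n\rfloor$ requests have expected cost at least $u^{-\alpha}\mathsf{OPT}/7$.*

**Proof.** (a) We use the auxiliary run of Section 2.1 with a different potential. Define
$$\varphi(z)=\begin{cases}(1-z)^{-\alpha}-1&\text{if }0\le z\le1-q,\\ 2z-1&\text{if }1-q\le z\le1.\end{cases}$$
By (13), the two pieces have the same value and the same derivative at $1-q$. So $\varphi$ is convex and continuously differentiable, with $\alpha\le\varphi'\le2$ and $\alpha z\le\varphi(z)\le z$. Its derivative is Lipschitz with constant $2(1+\alpha)^2/\alpha<12$. Moreover,
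$$(1-z)\varphi'(z)\le\alpha(1+\varphi(z)). \tag{14}$$
Indeed, equality holds on the first piece, and on the second piece (14) reads $1-z\le\alpha z$.

For $a\ge1$ put $f_a(h)=a\,\varphi(\min\{h/a,1\})$. These functions satisfy the assumptions of Lemma 1. The condition on increments follows from convexity. The function $a+f_a(h)$ equals $2a$ for $a\le h$. For $a>h$, its derivative in $a$ is $1+\varphi(z)-z\varphi'(z)$ with $z=h/a$. This is non-negative because $\varphi(z)\ge2z-1$ and $\varphi'(z)\le2$.

Let $\Psi$ be the sum of $\Psi(G)=\sup_a\int_Gf_a(h)$ over all gaps. Then $\alpha A\le\Psi\le A$, where the lower bound comes from taking $a$ large. For integers $0\le h<v$, inequality (14) gives
$$(v-h)\big(f_v(h+1)-f_v(h)\big)\le(v-h)\Big(\varphi'\Big(\frac hv\Big)+\frac6v\Big)\le\alpha\big(v+f_v(h)\big)+6.$$
By (3), the right-movers of a high gap $G$ thus satisfy $\sum_re_r\le\alpha\Psi(G)+3\ell(G)$. Low gaps have no right-movers, and the high gaps have total length at most $\Delta+\eta$.

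By Lemma 1, when $j$ requests are waiting, the next arrival therefore multiplies $\Psi+3(\Delta+\eta)/\alpha$ by at most $1+\alpha/j$ in expectation. As in the proof of Theorem 1, we add the bound for the reflected instance, let $\eta\to0$, and use (2). For $0\le m<n$, the first $n-m$ requests then have expected cost at most
$$\frac1{\alpha^2}\Big(\frac{en}{m+1}\Big)^\alpha\Big(\mathsf{OPT}+\frac{6\Delta}\alpha\Big).$$
The two statements follow with $m=\lceil un\rceil$ and $m=0$. If $\lceil un\rceil=n$, the first statement is trivial.

(b) Choose $k\ge1$ with $q^{k+1}<u\le q^k$. For a large integer $N$, let $N_i=\lfloor((1-q)/q)^iN\rfloor$. Place $N_i$ requests at $2^i$ for $0\le i\le k$. Place $N$ servers at $-1/2$, and $N_i$ servers at $2^i$ for $1\le i\le k$. Then $\mathsf{OPT}=3N/2$, which exceeds $\Delta$ for large $N$.

Keep $k$ fixed and let $N\to\infty$. With probability $1-o(1)$, the following holds uniformly in $z$ and $i$: when a fraction $z$ of all requests is waiting, $zN_i+o(N)$ of them are at $2^i$. We work on this event.

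Phase $1$ begins with the first arrival. Phase $i$ ends, and phase $i+1$ begins, when the servers at $2^i$ run out. We show by induction that phase $i$ ends at $z=q^i+o(1)$.

During phase $i$, requests at $2^i$ or further right take servers at their own location. Requests at $2^{i-1}$ take servers at $2^i$. Requests further left take servers at $-1/2$. These last servers do not run out prematurely: at every point $2^{i'}$ with $i'\ge i$ there are at most as many free servers as waiting requests, so the free servers at $-1/2$ are at least as numerous as the requests waiting to the left of $2^i$.

The number of free servers at $2^i$ during phase $i$ is therefore
$$zN_i-(q^{i-1}-z)N_{i-1}+o(N).$$
Since $N_{i-1}/(N_{i-1}+N_i)=q+o(1)$, it reaches zero at $z=q^i+o(1)$, as claimed.

In phase $k$, a total of $(q^{k-1}-q^k)N_{k-1}+o(N)=(1-q)^kN+o(N)$ requests pay $2^{k-1}$ each. As $u\le q^k$, all but $o(N)$ of them are among the first $\lfloor(1-u)n\rfloor$ requests. By (13), their cost is $(\frac13-o(1))q^{-\alpha k}\,\mathsf{OPT}$. Finally, $q^{-\alpha k}\ge q^\alpha u^{-\alpha}$ and $q^\alpha>0.64$, which proves the claim for large $N$. □

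## References

[1] N. Anari, M. Charikar, P. Ramakrishnan, Distortion in metric matching with ordinal preferences, in: Proc. 24th ACM Conf. Economics and Computation, EC, 2023. arXiv:2305.12119.

[2] E. Balkanski, Y. Faenza, N. Perivier, The power of greedy for online minimum cost matching on the line, in: Proc. 24th ACM Conf. Economics and Computation, EC, 2023. arXiv:2210.03166.

[3] I. Caragiannis, A. Filos-Ratsikas, S.K.S. Frederiksen, K.A. Hansen, Z. Tan, Truthful facility assignment with resource augmentation: An exact analysis of serial dictatorship, in: Proc. 12th Conf. Web and Internet Economics, WINE, 2016. Journal version in Math. Program., 2024.

[4] M. Charikar, A. Haqi, J. Hastings, Y. Huang, P. Ramakrishnan, Sublinear metric distortion for matching, 2026. arXiv:2611.05777.

[5] Y.-K. Che, F. Kojima, Asymptotic equivalence of probabilistic serial and random priority mechanisms, Econometrica 78 (5) (2010) 1625–1672.

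[6] M. Gairing, M. Klimm, Greedy metric minimum online matchings with random arrivals, Oper. Res. Lett. 47 (2019) 88–91.

[7] A. Gupta, K. Lewi, The online metric matching problem for doubling metrics, in: Proc. 39th Internat. Colloquium Automata, Languages, and Programming, ICALP, 2012, pp. 424–435.

[8] B. Kalyanasundaram, K. Pruhs, Online weighted matching, J. Algorithms 14 (3) (1993) 478–488.

[9] S. Khuller, S.G. Mitchell, V.V. Vazirani, On-line algorithms for weighted bipartite matching and stable marriages, Theoret. Comput. Sci. 127 (2) (1994) 255–267.

[10] S. Raghvendra, A robust and optimal online algorithm for minimum metric bipartite matching, in: Proc. 19th Internat. Workshop Approximation Algorithms for Combinatorial Optim. Problems, APPROX, 2016, pp. 18:1–18:16.

[11] M. Yang, S.H. Yu, Optimal analysis of Greedy for stochastic online Euclidean matching: Flat torus to the rescue, 2026. arXiv:2609.23947.
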